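# Do Raters Have Diminishing Returns? The Possible Shapes of a Power Curve and the Most One Rater Can Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rater equivalence is read off a power curve, which records how well $k$ raters predict the label of another rater. Power curves drawn from data tend to rise quickly and then flatten. We ask whether they must, when labels are combined optimally and scored by cross-entropy. They need not. With binary labels, the marginal values of the first $n$ raters can fall in any order. With unrestricted label sets, we characterize the possible sequences of marginal values exactly. Our main result determines the most that the $k$th rater can add in a task with $L$ labels. Up to universal constants, for all $k$ and $L$, it is
$$\log\left(1+\sqrt L/k\right)\cdot\min\{1,\,L/k\}.$$
Equivalently, this is the largest mutual information between two terms of an infinite exchangeable sequence given $k-1$ others.

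## 1 Introduction

A moderation team is deciding how many people should label each post. In a pilot study, one person's label turns out to be of little help in predicting what the next person will say. The team reasons that a second label would help even less, and settles for one.

That reasoning can fail in an ordinary setting. Suppose that 1% of posts would be flagged by 90% of raters and the rest by 10%. A lone flag is then usually a false alarm, while two flags are informative. Under cross-entropy, the second rater adds almost three times as much as the first.

Resnick et al. (2021) introduced the *power curve*, the expected score of a benchmark panel as a function of its size. They defined a classifier's *rater equivalence* as the panel size at which the curve reaches the classifier's score. They also showed that the calibrated combiner, which their Anonymous Bayesian Combiner approximates, gives the highest curve. In their case studies this curve flattens, and they use the flattening to explain a bias in estimated rater equivalence.

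We ask which curves can be power curves. The answer depends on the number of labels $L$, which is two for a yes-or-no question and can be very large when raters supply tags or free text. Our contributions are:

- Proof that binary tasks allow every ordering of the first $n$ raters by marginal value, and approximate every increasing shape after rescaling (Section 4.1).
- An exact characterization of the possible marginal values when the label set is unrestricted (Section 4.2).
- The largest possible value of the $k$th rater, up to universal constants, for all $k$ and $L$ (Section 5.1). In particular, the $k$th rater can add a fixed positive amount only if there are on the order of $k^2$ labels or more.
- A bound in the other direction: if one rater adds $v$, then that rater and all later ones together add at most $\sqrt{2Lv}$ (Section 5.2).

## 2 Related Work

We first discuss work on diminishing returns, and then the sources of our techniques.

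### 2.1 Returns to Additional Observations

Conditionally independent observations have diminishing returns for information about the hidden state (Krause and Guestrin, 2005). A power curve instead measures information about another observation, so that theorem does not apply. Radner and Stiglitz (1984) showed that the value of information need not be concave. Well-specified Bayesian learning curves are known to be monotone (see Viering and Loog, 2021).

For rater panels, Wen et al. (2026) allocate labels by a greedy rule whose optimality assumes diminishing returns. Liu (2026) classifies the accuracy curves of majority voting. Those curves are linear in the distribution of items, whereas ours are not, because the combiner changes with that distribution.

### 2.2 Entropy of Exchangeable Labels

For finitely many variables, the closure of the set of symmetric entropy functions is described by Shannon's inequalities (see Chen and Yeung, 2016). Chernowitz (2026) studies related entropy profiles for answers to many distinct questions. The standard building block for a threshold is the secret sharing scheme of Shamir (1979), which we use too. Claim 3 is an exact statement about infinite sequences, where an additional constraint appears. The steps in Claim 2 are a simple instance of the all-or-nothing phenomenon (Niles-Weed and Zadik, 2020).

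In our notation, the pinning lemma says that *some* rater among the first $k$ adds at most $(\log L)/k$ (Montanari, 2008; Raghavendra and Tan, 2012; Berta et al., 2023). For a *given* rater, the classical risk bound for Laplace's rule yields $\log(1+(L-1)/k)$ (see Mourtada and Gaïffas, 2022). Claim 4 improves this by a factor of order at least $k/\sqrt L$ when $k\ge\sqrt L$, and is sharp throughout. A Gaussian relative is the bound of Dytso et al. (2018) on the width of phase transitions in estimation error.

### 2.3 Sample Amplification

Axelrod et al. (2020, 2022) show that $k$ draws on $L$ symbols can be made to resemble $k+\Theta(k/\sqrt L)$ draws by repeating observed symbols. Our upper bound starts from their idea. It immediately bounds a rater's value by $O(\sqrt L/k)$ for bounded scores. Cross-entropy is unbounded, and the direct argument loses a logarithm when $k\ll L$. Removing that loss is the main work of our proof.

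## 3 Modeling the Value of a Rater

We use the subjective utility model of Resnick et al. (2021). A *task* is a distribution for an item's response state $S$, which is a probability vector on a label set $\mathcal L$ of size $L\ge2$. States need not have full support. Given $S$, the evaluation label $Y_0$ and the benchmark labels $Y_1,Y_2,\dots$ are independent draws from $S$. For binary labels we identify $S$ with the probability of a positive label.

Given benchmark labels $X=(Y_1,\dots,Y_k)$, the calibrated combiner outputs $\delta(y\mid X)=\mathbb E[S(y)\mid X]$. Its power score, signed so that higher is better, is
$$p(k)=\mathbb E\log\delta(Y_0\mid X)=-H(Y_0\mid Y_1,\dots,Y_k).$$
The power curve $pc$ interpolates these scores linearly. A classifier's rater equivalence is the least $x$ at which $pc(x)$ is at least its expected score.

**Definition (Marginal Value and Headroom).** The *marginal value* of the $k$th rater is
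$$v_k=p(k)-p(k-1)=I(Y_0;Y_k\mid Y_1,\dots,Y_{k-1}).$$
The *headroom* after $k$ raters is $r_k=\mathbb E\,\mathrm{KL}(S\,\|\,\delta(\cdot\mid X))$. It is the amount by which an oracle that knows $S$ outscores the panel.

Thus $v_k=r_{k-1}-r_k$, and diminishing returns means $v_1\ge v_2\ge\cdots$. Logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 4 Possible Shapes of a Power Curve

### 4.1 Binary Labels

**Claim 1 (Every Ordering Occurs).** *For every $n\ge2$ there is $\tau>0$ with the following property. For any $d_2,\dots,d_n\in[-\tau,\tau]$, some binary task with $n+2$ response states has $v_1>0$ and $v_k=v_1+d_k$ for $2\le k\le n$.*

So the first $n$ raters can be ranked in any order, with any ties. The curve can even be an exact straight line up to $n$.

*Proof sketch.* Make positive labels rare. The $j$th finite difference of the marginal values is then governed by the $(j+2)$th difference of the log-moments of $S$. These vanish for a lognormal distribution. Near a widely spread lognormal they can be varied independently, which gives control of every difference. Appendix A.1 has the full proof. ∎

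The differences in Claim 1 are small. The next claim concerns the overall shape.

**Claim 2 (Every Shape Occurs After Rescaling).** *Let $F$ be continuous and nondecreasing on $[0,1]$, with $F(0)=0$. For every $\tau>0$ there are a binary task and $a,K>0$ such that*
$$\big|a\,\big(pc(Kx)-p(0)\big)-F(x)\big|\le\tau\qquad\text{for all }x\in[0,1].$$

*Proof sketch.* The combiner ignores a rare response state until the panel is large enough to overcome the prior odds against it. Each rare state therefore contributes one step, whose position and height we can choose. See Appendix A.2. ∎

### 4.2 Unrestricted Labels

Here we allow any countable label set, and require $H(Y_0)<\infty$ so that scores are finite.

**Claim 3 (Exact Characterization).** *A nonnegative sequence $(v_k)_{k\ge1}$ is the sequence of marginal values of some task if and only if $\sum_kv_k<\infty$ and one of the following holds:*

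1. *$v_k=0$ for all $k\ge2$;*
2. *there is $\rho>0$ such that $v_k\ge\rho^k$ for all $k\ge1$.*

*Proof sketch.* Unless one label reveals the state, a run of identical labels leaves something to learn, and a run is only exponentially unlikely. This gives necessity. For sufficiency, we mix item types so that on type $j$ almost all the value comes from the $j$th rater. We then solve for mixing weights that give the target exactly. See Appendix A.3. ∎

Apart from summability, the only general law is thus that returns cannot diminish faster than exponentially, unless one rater already reveals everything. In particular, the calibrated curve is strictly increasing outside that case. Resnick et al. (2021) assume this property in proving that empirical rater equivalence converges.

## 5 Limits on the Slope: Theory

Claim 3 uses very large label sets. We now ask how steep and how flat a curve can be with $L$ labels.

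### 5.1 The Most One Rater Can Add

Let $g(k,L)=\log(1+\sqrt L/k)\cdot\min\{1,L/k\}$.

**Claim 4 (Sharp Ceiling on Marginal Value).** *For all $k\ge1$ and $L\ge2$,*
$$c\,g(k,L)\ \le\ \sup_{\text{tasks with }L\text{ labels}}v_k\ \le\ C\,g(k,L).$$

There are three regimes.

| Panel size | Order of the largest possible $v_k$ |
|---|---|
| $k\le\sqrt L$ | $1+\log(L/k^2)$ |
| $\sqrt L\le k\le L$ | $\sqrt L/k$ |
| $k\ge L$ | $L^{3/2}/k^2$ |

*Proof sketch.* A panel of $k$ raters can imitate a panel of $k+1$ by counting one member twice. The imitation changes an expected loss by at most about $\sqrt L/k$ standard deviations. This settles the third regime.

For smaller panels the loss can be large, and we split the labels into *light* and *heavy* at the median of their probability under $S$. Repeating a heavy label gives a better imitation, and predicting a light label gives a better controlled loss. The improvement in the imitation offsets the size of the loss, wherever the median lies.

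The combiner does not know which labels are heavy, so it needs one bit of advice. By the symmetry of mutual information, the advice is worth exactly as much as one more label is worth for predicting the advice. A second imitation argument shows that this is small. Appendix B has the details.

For the lower bound, raters report random coordinates of a hidden codeword. The codeword becomes known once enough distinct coordinates have been seen. Repeated coordinates blur this moment over about $1+k/\sqrt L$ raters. See Appendix C. ∎

### 5.2 The Least One Rater Can Add

**Claim 5 (A Flat Curve Has Little Headroom).** *For every task with $L$ labels and every $k\ge0$,*
$$v_{k+1}\ge\frac{r_k^2}{2L}.$$
*The constant $2$ cannot be replaced by a smaller universal constant.*

*Proof.* Let $\Phi(x)=x\log x-x+1\ge0$. Condition on $X=(Y_1,\dots,Y_k)$. For labels with $\delta_y=\delta(y\mid X)>0$, put $u_y=\log(\mathbb E[S(y)^2\mid X]/\delta_y^2)\ge0$. Jensen's inequality, under the posterior reweighted by $S(y)/\delta_y$, gives
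$$\mathbb E\big[S(y)\log(S(y)/\delta_y)\mid X\big]\le\delta_yu_y.$$
Hence $r_k\le\mathbb E\sum_y\delta_yu_y$. The mutual information between two further labels, at this value of $X$, is
$$\sum_{y,z}\delta_y\delta_z\,\Phi\!\left(\frac{\mathbb E[S(y)S(z)\mid X]}{\delta_y\delta_z}\right)\ge\sum_y\delta_y^2\,\Phi(e^{u_y})\ge\frac12\sum_y\delta_y^2u_y^2\ge\frac1{2L}\Big(\sum_y\delta_yu_y\Big)^2.$$
Average over $X$ and apply Jensen's inequality again.

For sharpness, let $S$ be uniform on a uniformly random subset of $\alpha L$ labels. Then $r_0=\log(1/\alpha)$ and $v_1=\Phi(1/\alpha)/L+O_\alpha(L^{-2})$. Let $L\to\infty$ and then $\alpha\to1$. ∎

## 6 Limits on the Slope: Practice

The two bounds limit the exchange rate between score and rater equivalence.

**Claim 6 (Score per Equivalent Rater).** *Suppose two classifiers have rater equivalences $1\le x<x'<\infty$. Let $\Gamma$ be the difference between their scores, and let the better one score $\Delta$ below the oracle. Then*
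$$\frac{\Delta^2}{2L}\le\frac{\Gamma}{x'-x}\le C\,g(x,L).$$

*Proof.* The middle term is the average slope of $pc$ on $[x,x']$. Each slope involved is some $v_{j+1}$ with $j<x'$ and $j+1>x$. The first condition gives $r_j\ge\Delta$, and the second gives $g(j+1,L)\le g(x,L)$. Apply Claims 4 and 5. ∎

Increasing returns also affect the translation of rater equivalence into labor cost. Return to the moderation example. After $d$ more positive than negative labels, the calibrated combiner predicts $0.1+0.8\cdot9^d/(99+9^d)$. Direct calculation gives:

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $v_k$ | 0.0019 | 0.0055 | 0.0043 | 0.0021 |
| $p(k)-p(0)$ | 0.0019 | 0.0074 | 0.0117 | 0.0138 |

The first rater is the least valuable of the four. A classifier with rater equivalence 1 can be matched by sending a random 16.5% of posts to three raters and using the base rate for the rest. That takes about half a label per post, so rater equivalence overstates the labor replaced by a factor of two.

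## 7 Discussion

### 7.1 Limitations

Our results concern the theoretical curve of the calibrated combiner under cross-entropy. They do not address the error in estimating that curve from finitely many items. The constructions in Section 4 show what the model permits, and are not meant to describe typical tasks. We have not determined the best constants in Claim 4, or the exact set of curves for a fixed $L$.

### 7.2 Summary and Takeaways

- **Diminishing returns** must be checked on the task at hand, especially when the items of interest are rare.
- A **pivotal $k$th rater**, one who adds a fixed amount of information, is possible exactly when the number of labels is at least of order $k^2$.
- A **small marginal value** $v$ justifies ending data collection if $\sqrt{2Lv}$ is also negligible.

## Appendix A. Proofs for Section 4

### A.1 Proof of Claim 1

Let $H_k=H(Y_1,\dots,Y_k)$, and let $\Delta$ denote the forward difference. Since $p(k)=-\Delta H_k$, we have $\Delta^{j-2}v_1=-\Delta^jH_0$ for $j\ge2$. The vector $(v_k-v_1)_{k=2}^n$ is therefore an invertible linear image of $(-\Delta^jH_0)_{j=3}^{n+1}$. It suffices to show that the latter can take every value near zero.

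**Expansion.** Let $S=\eta T$, where $T>0$ takes finitely many values and has moments $t_a=\mathbb ET^a$. With $\varphi(x)=x\log x$, grouping sequences by their number $a$ of positive labels gives
$$-H_k=k\eta t_1\log\eta+\sum_a\binom ka\eta^a\,\varphi\Big(t_a+\sum_{i\ge1}\binom{k-a}i(-\eta)^it_{a+i}\Big).$$
The first term is linear in $k$, so $\Delta^j$ removes it. Expand the rest in $\eta$, using
$$\varphi(t+x)=\varphi(t)+(1+\log t)x+\sum_{r\ge2}\frac{(-x)^r}{r(r-1)t^{r-1}}.$$
The coefficient of $\eta^j$ is a polynomial in $k$ of degree at most $j$. Its $j$th difference equals
$$t_j\sum_{a=0}^j\binom ja(-1)^{j-a}\log t_a$$
plus a fixed linear combination of products $t_a\prod_l(t_{a+i_l}/t_a)$ with $a+\sum_li_l=j$. Moments are log-convex, so each such product lies in $(0,t_j]$. Since $\Delta^j$ removes all lower powers of $\eta$,
$$-\Delta^jH_0=\eta^jt_j\big(\Delta^j(\log t)_0+e_j\big)+O(\eta^{j+1}),\qquad|e_j|\le C_j,\tag{1}$$
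where $C_j$ does not depend on $T$.

**Choice of $T$.** Let $B=2+\max_{3\le j\le n+1}C_j$. For $u=(u_3,\dots,u_{n+1})\in[-B,B]^{n-1}$ we seek
$$\log t_a=Ma^2+\sum_ju_j\binom aj,\qquad 0\le a\le n+1,$$
so that $\Delta^j(\log t)_0=u_j$. Put mass $e^{-Mi^2}z_i$ at $T=e^{2Mi}$, for $0\le i\le n+1$. The moment conditions become
$$\sum_ie^{-M(a-i)^2}z_i=\exp\Big(\sum_ju_j\binom aj\Big).$$
The matrix tends to the identity as $M\to\infty$. Fix $M$ so large that the solution is positive for every $u$ in the cube. The solution is continuous in $u$, and the equation for $a=0$ makes the total mass one.

Now fix $\eta$ so small that $\eta T<1$ and the remainder in (1) is at most $\eta^jt_j$ in absolute value throughout the cube. Then $-\Delta^jH_0$ is positive on the face $u_j=B$ and negative on the face $u_j=-B$, and it is bounded away from zero on both. By the Poincaré–Miranda theorem, the image of the cube contains a neighborhood of zero. Finally, $v_1>0$ because $S$ is not constant. ∎

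### A.2 Proof of Claim 2

Let $S=1/2$ with probability $1-\epsilon$. Otherwise call the item *rare*, and draw $S$ from a finitely supported distribution $\nu$ on $(1/2,1)$. Let $D(s)=\mathrm{KL}(s\,\|\,1/2)$, and let $\pi$ be the posterior probability that the item is rare. Then
$$p(k)+\log2=\mathbb E\,D(\delta)=\epsilon\,\mathbb E\big[D(\delta)/\pi\mid\text{rare}\big],\qquad p(0)+\log2=O(\epsilon^2).$$
Also $D(\delta)\le4(\delta-1/2)^2\le\pi^2$, so the integrand is at most $\pi$.

Fix $t>0$, take $k=t\log(1/\epsilon)+O(1)$, and let $\epsilon\to0$. Given a rare state $s$, the law of large numbers shows that the posterior odds of being rare are $\epsilon^{1-tD(s)+o(1)}$. It also shows that the posterior among rare states concentrates on $s$. So the integrand tends in probability to $D(s)$ if $tD(s)>1$, and to $0$ if $tD(s)<1$. Except at finitely many $t$, bounded convergence gives
$$\frac{p(k)-p(0)}\epsilon\longrightarrow\sum_s\nu(s)D(s)\,\mathbf 1\{t>1/D(s)\}.$$

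Since $D$ takes every value in $(0,\log 2)$, any increasing staircase that starts at zero and has finitely many steps at positive positions has this form after rescaling both axes. Choose one within $\tau/3$ of $F$. Choose a finite grid, containing $0$ and $1$ and avoiding the steps, such that $F$ varies by at most $\tau/3$ between neighboring points. For small $\epsilon$, the rescaled power curve is within $\tau/3$ of the staircase on the grid. Monotonicity then gives the bound on all of $[0,1]$. ∎

### A.3 Proof of Claim 3

**Necessity.** We have $\sum_kv_k\le H(Y_0)$. If $S$ is almost surely constant on $\{S(y)>0\}$ for each label $y$, then one label reveals $S$ and condition 1 holds.

Otherwise, let $S'$ be an independent copy of $S$. There are labels $y,z$ and $\epsilon>0$ such that, with probability at least $\epsilon$, all of $S(y)$, $S'(y)$ and $|S(z)-S'(z)|$ are at least $\epsilon$. Condition on $Y_1=\dots=Y_{k-1}=y$, an event of probability $m\in(0,1]$. The covariance of $\mathbf 1\{Y_0=z\}$ and $\mathbf 1\{Y_k=z\}$ is then the posterior variance of $S(z)$, which is
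$$\frac{\mathbb E\big[(S(y)S'(y))^{k-1}(S(z)-S'(z))^2\big]}{2m^2}\ge\frac{\epsilon^{2k+1}}{2m^2}.$$
By Pinsker's inequality, $v_k$ is at least $2m$ times the square of this covariance. Hence $v_k\ge\epsilon^{4k+2}/2\ge(\epsilon^6/2)^k$.

**Sufficiency.** Under condition 1, let all raters report the same label, drawn with entropy $v_1$. Now assume condition 2.

For each $j\ge2$, take a prime $q_j\ge j$, to be fixed below. An item of type $j$ carries a uniformly random polynomial $f$ of degree less than $j$ over $\mathbb F_{q_j}$. Each rater picks a uniform point $x$ and reports $(j,x,f(x))$.

Let $x_0$ be the evaluator's point, and let $T_j$ be the first $k$ such that $x_1,\dots,x_k$ include $x_0$ or include $j$ distinct points. Given the labels, $f(x_0)$ is uniform before time $T_j$ and determined from then on. So within type $j$ the $k$th rater adds $\gamma_{jk}\log q_j$, where $\gamma_{jk}=\Pr[T_j=k]$.

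A union bound over coincidences gives $\Pr[T_j\ne j]\le j^2/q_j$. For $k>j$, the event $T_j=k$ confines $k-1$ points to some set of size $j-1$, so $\gamma_{jk}\le j^{j-1}(j/q_j)^{k-j}$. Because $v_k\ge\rho^k$, every sufficiently large $q_j$ satisfies
$$v_j\,\big|\gamma_{jk}-\mathbf 1\{j=k\}\big|\le2^{-j-1}v_k\qquad\text{for all }k\ge1.\tag{2}$$

Give type $j$ probability $u_jv_j/\log q_j$, with $u_j\in[0,2]$. The remaining probability goes to a type with one fixed label. Take the $q_j$ large enough that, for all such $u$, these are valid probabilities and the entropy of the type is at most $v_1/2$.

Every label reveals the type. So for $k\ge2$ the $k$th rater adds
$$\sum_ju_jv_j\gamma_{jk}=v_k\big(u_k+(Eu)_k\big),$$
where by (2) the operator $E$ has norm at most $1/4$ on $\ell^\infty$. The equation $(I+E)u=\mathbf 1$ has a solution with $\|u-\mathbf 1\|_\infty\le1/3$. This solution gives exactly $v_k$ for every $k\ge2$.

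The first rater adds the entropy of the type plus $\sum_ju_jv_j\gamma_{j1}$, and by (2) the total is at most $v_1$. Append to each label an independent item-level tag on which all raters agree, with entropy equal to the shortfall. This changes only the first marginal value. Finally, $H(Y_0)\le v_1+4\sum_{j\ge2}v_j<\infty$. ∎

## Appendix B. Proof of the Upper Bound in Claim 4

Write $\ell(y\mid x)=\log\big(S(y)/\delta(y\mid x)\big)$. There are finitely many possible supports for $S$. So, almost surely, every finite sequence of labels from the support of $S$ has positive marginal probability, and the logarithms below are finite.

### B.1 Two Lemmas

**Lemma 7 (Reweighting and Repeating a Label).** *Let $Y_1,\dots,Y_n$, with $n\ge2$, be independent draws from a fixed state $s$. Let $F$ be a symmetric function of them, with standard deviation $\sigma$. Let $F^*$ be its value when $Y_n$ is replaced by a copy of $Y_1$. Let $w:\mathcal L\to[0,2]$ satisfy $\mathbb Ew(Y_1)=1$ and be nonzero on at most $J$ labels. Then:*

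*(a) $\big|\mathbb E[w(Y_1)F]-\mathbb EF\big|\le\sigma/\sqrt n$.*

*(b) $\big|\mathbb E[w(Y_1)F^*]-\mathbb EF\big|\le\big(2/\sqrt n+3\sqrt J/(n-1)\big)\sigma$.*

*(c) $\big|\mathbb EF^*-\mathbb EF\big|\le\sqrt{2L}\,\sigma/(n-1)$.*

*Proof.* Note that $\operatorname{Var}w(Y_1)\le1$. By symmetry, the difference in (a) is the covariance of $F$ with $\frac1n\sum_iw(Y_i)$. Apply Cauchy–Schwarz.

For (b), let $h(y,z)=\mathbf 1\{y=z\}w(y)/s(y)$, and let $U$ be the average of $h(Y_i,Y_j)$ over pairs $i<j$. Then $\mathbb E[w(Y_1)F^*]=\mathbb E[h(Y_1,Y_n)F]=\mathbb E[UF]$ and $\mathbb EU=1$. Since $\mathbb E\,h(y,Y_2)=w(y)$ on the support of $s$, the variance formula for U-statistics gives
$$\operatorname{Var}U\le\frac4n\operatorname{Var}w(Y_1)+\frac2{n(n-1)}\sum_yw(y)^2.$$
Cauchy–Schwarz gives (b). Taking $w\equiv1$ in the same bound gives (c). ∎

**Lemma 8 (Size of the Loss).** *Let $X=(Y_1,\dots,Y_n)$, with $n\ge1$. In every task:*

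*(a) $\|\ell(Y_0\mid X)\|_2$ and $\|\ell(Y_1\mid X)\|_2$ are at most $C+\log(1+L/n)$.*

*(b) $\|\mathrm{KL}(S\,\|\,\delta(\cdot\mid X))\|_2\le CL/n$.*

*Proof.* If $W\ge0$ and $\mathbb EW\le m$, with $m\ge1$, then $\Pr[\log W>\log m+u]\le e^{-u}$. Hence
$$\|\log_+W\|_4\le\log m+C.\tag{3}$$
Let $N_y$ count the label $y$ in $X$. Put $f(y)=N_y/n$ and $a(y)=(N_y+1)/(n+L)$, and abbreviate $\delta(y\mid X)$ to $\delta(y)$.

(a) Using $\mathbb E[1/(N_y+1)\mid S]\le1/((n+1)S(y))$ for the last inequality, we have
$$\mathbb E\frac{\delta(Y_0)}{S(Y_0)}\le1,\qquad\mathbb E\frac{a(Y_0)}{\delta(Y_0)}\le1,\qquad\mathbb E\frac{S(Y_0)}{a(Y_0)}\le1+\frac Ln.$$
Conditioning respectively on $X$, on the counts, and on $S$, we also have
$$\mathbb E\frac{S(Y_1)}{\delta(Y_1)}=1,\qquad\mathbb E\frac{\delta(Y_1)}{f(Y_1)}\le1,\qquad\mathbb E\frac{f(Y_1)}{S(Y_1)}\le1+\frac Ln.$$
In each line, (3) applied to the first ratio bounds one sign of $\ell$. Applied to the other two ratios, it bounds the other sign.

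(b) For $x\ge0$ we have $x\log x-x+1\le C(\sqrt x-1)^2(1+\log_+x)$. The inequalities of Minkowski and Hölder therefore give
$$\|\mathrm{KL}(S\,\|\,\delta)\|_2\le C\sum_y\big\|\sqrt{S(y)}-\sqrt{\delta(y)}\big\|_8^2\,\Big\|1+\log_+\frac{S(y)}{\delta(y)}\Big\|_4,$$
where $0/0$ is read as $0$. The last factor is bounded, by (3). The triangle inequality in conditional $L^2$ gives
$$\big|\sqrt{\delta(y)}-\sqrt{f(y)}\big|\le\mathbb E\big[(\sqrt{S(y)}-\sqrt{f(y)})^2\mid X\big]^{1/2}.$$
Thus $\|\sqrt{S(y)}-\sqrt{\delta(y)}\|_8\le2\|\sqrt{S(y)}-\sqrt{f(y)}\|_8\le C/\sqrt n$. For the last step, let $N$ be binomial with mean $\mu$. Then $\mathbb E(\sqrt N-\sqrt\mu)^8$ is at most $1+\mathbb EN^4\le C$ if $\mu\le1$, and at most $\mathbb E(N-\mu)^8/\mu^4\le C$ otherwise. ∎

### B.2 Large Panels

The bounds for $v_1$ and $v_2$ follow from $v_k\le\log L$. Since $g(k,L)\le4g(k+1,L)$, it remains to prove $v_{k+1}\le Cg(k,L)$ for $k\ge2$. From now on,
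$$X=(Y_1,\dots,Y_k),\qquad Y=Y_0,\qquad Z=Y_{k+1},\qquad\varepsilon=\sqrt L/k.$$
We write $\delta(\cdot\mid X,Y_1)$ for the combiner's output on the $k+1$ labels obtained by counting $Y_1$ twice. This prediction depends only on $X$, so it does no better than $\delta(\cdot\mid X)$. Lemma 7(c), applied given $S$, and Lemma 8(b) yield
$$v_{k+1}\le\mathbb E\,\mathrm{KL}\big(S\,\|\,\delta(\cdot\mid X,Y_1)\big)-\mathbb E\,\mathrm{KL}\big(S\,\|\,\delta(\cdot\mid X,Z)\big)\le C\varepsilon L/k.$$
This proves the bound when $k\ge L$.

### B.3 Intermediate Panels

Let $2\le k\le L$ and $\lambda=1+\log(L/k)$. We show that $v_{k+1}\le C\varepsilon$, which proves the bound when $\sqrt L\le k\le L$. The norms in Lemma 8(a), for $n=k$ and $n=k+1$, are at most $C\lambda$. Also $\lambda/\sqrt k\le2\varepsilon$.

Let $t$ be the smallest median of $S(Y)$ given $S$. Call a label *light* if $S(y)\le t$ and *heavy* if $S(y)\ge t$. Each class has mass at least $1/2$ under $S$. Let $w_-$ and $w_+$ be the indicators of the light and heavy classes, divided by their masses. Both are valid weights for Lemma 7. With $Q=\max\{1,Lt\}\le L$, there are at most $L/Q$ heavy labels, and every light label has $LS(y)\le Q$.

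By Bayes' rule, $A(y,z)=\log\big(\delta(y\mid X,z)/\delta(y\mid X)\big)$ is symmetric in $y$ and $z$. So
$$A(y,z)=\ell(y\mid X)-\ell(y\mid X,z)=\ell(z\mid X)-\ell(z\mid X,y).\tag{4}$$
We compare $v_{k+1}=\mathbb EA(Y,Z)$ in turn with
$$b_1=\mathbb E[w_-(Y)A(Y,Z)],\qquad b_2=\mathbb E[w_-(Y)w_+(Y_1)A(Y,Y_1)],\qquad b_3=\mathbb E[w_+(Y_1)A(Y,Y_1)].$$

**Step 1: make the evaluation label light.** Use the last form in (4). The term $\ell(Z\mid X)$ does not involve $Y$. Given $(S,Z)$, the term $\ell(Z\mid X,Y)$ is symmetric in $(X,Y)$. Lemmas 7(a) and 8(a) give
$$|v_{k+1}-b_1|\le C\lambda/\sqrt k.$$

**Step 2: replace the new label by a repeated heavy label.** By (4),
$$b_1-b_2=\mathbb E\big[w_-(Y)(1-w_+(Y_1))\ell(Y\mid X)\big]+\mathbb E\big[w_-(Y)\big(w_+(Y_1)\ell(Y\mid X,Y_1)-\ell(Y\mid X,Z)\big)\big].$$
Condition on $(S,Y)$. By Lemmas 7(a) and 8(a), the first term has absolute value at most $C\lambda/\sqrt k$. By Lemma 7(b), the second is at most
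$$\mathbb E\Big[w_-(Y)\Big(\frac2{\sqrt k}+\frac{3\varepsilon}{\sqrt Q}\Big)\sigma\Big],\tag{5}$$
where $\sigma$ is the standard deviation of $\log\delta(Y\mid X,Z)$ given $(S,Y)$.

We bound $\sigma$ in two ways. Lemma 8(a) gives $\mathbb E\sigma\le C\lambda$. Next, put
$$R=\log_+\frac1{L\delta(Y\mid X,Z)}+\log_+\frac{\delta(Y\mid X,Z)}{S(Y)},\qquad\bar R=\mathbb E[R^2\mid S,Y]^{1/2}.$$
Both ratios have mean at most one, so $\mathbb E\bar R\le C$ by (3). When $Y$ is light, $|\log(L\delta(Y\mid X,Z))|\le\log Q+R$, and hence $\sigma\le\log Q+\bar R$.

Use the first bound for the first summand in (5), and the second bound for the second summand. Since $(\log Q)/\sqrt Q\le1$,
$$b_1-b_2\le C\lambda/\sqrt k+C\varepsilon.$$

**Step 3: restore the evaluation label.** By (4), $A(Y,Y_1)=\ell(Y_1\mid X)-\ell(Y_1\mid X,Y)$. The first term does not involve $Y$. Given $(S,Y_1)$, the second is symmetric in $Y_2,\dots,Y_k,Y$. Lemmas 7(a) and 8(a) give
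$$|b_2-b_3|\le C\lambda/\sqrt k.$$

**Step 4: pay for one bit of advice.** Given $S$ and all the labels, let the bit $B$ equal $1$ with probability $w_+(Y_1)/2$. Consider predicting $Y$ by $\delta(\cdot\mid X,Y_1)$ when $B=1$, and by $\delta(\cdot\mid X)$ otherwise. This rule uses only $(X,B)$, and its score is $p(k)+b_3/2$. Therefore
$$b_3/2\le I(Y;B\mid X)=H(B\mid X)-H(B\mid X,Y).$$

Let $F=-\log\Pr[B\mid X,Y]$. Because $B$ takes two values, $\|F\|_2\le C$. Given $(S,Y_1,B)$, the labels $Y_2,\dots,Y_k,Y$ are independent draws from $S$, and $F$ is symmetric in them. Replacing $Y$ by a copy of $Y_2$ gives the loss $F^*$ of a rule that predicts $B$ from $X$ alone. So $H(B\mid X)\le\mathbb EF^*$, and Lemma 7(c) gives
$$b_3/2\le\mathbb EF^*-\mathbb EF\le C\varepsilon.$$

Adding the four steps gives $v_{k+1}\le C\varepsilon$.

### B.4 Small Panels

Let $2\le k\le\sqrt L$, so that $\varepsilon\ge1$, and put $\mu=1+\log\varepsilon$. We must show that $v_{k+1}\le C\mu$. Since $L=k^2\varepsilon^2$, both $\lambda/\sqrt k$ and $\log(2L)/\sqrt k$ are at most $C\mu$. By Step 1, it suffices to bound $b_1$.

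Put $G=\log(1+L\delta(Y\mid X,Z))$, $G^*=\log(1+L\delta(Y\mid X,Y_1))$, and $G_0=\log(L\delta(Y\mid X))$. Since $A(Y,Z)\le G-G_0$,
$$b_1\le\mathbb E\big[w_-(Y)(G-w_+(Y_1)G^*)\big]+\mathbb E\big[w_-(Y)w_+(Y_1)(G^*-G_0)\big]+\mathbb E\big[w_-(Y)(w_+(Y_1)-1)G_0\big].$$

The third term equals the first term in Step 2, so it is at most $C\mu$.

In the second term, $w_-(Y)w_+(Y_1)$ is a probability density bounded by $4$. Jensen's inequality bounds the term by
$$\log\left(4\,\mathbb E\,\frac{1/L+\delta(Y\mid X,Y_1)}{\delta(Y\mid X)}\right)\le\log8.$$

For the first term, condition on $(S,Y)$ with $Y$ light. Then $0\le G\le\log(2Q)+R$. If $Q\le\varepsilon^2$, drop the nonnegative $G^*$. The conditional mean of $G-w_+(Y_1)G^*$ is then at most $\log(2\varepsilon^2)+\bar R$. If $\varepsilon^2<Q\le L$, Lemma 7(b) bounds it by
$$\Big(\frac2{\sqrt k}+\frac{3\varepsilon}{\sqrt Q}\Big)\big(\log(2Q)+\bar R\big)\le C(\mu+\bar R).$$
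Averaging gives $b_1\le C\mu$. This completes the upper bound. ∎

## Appendix C. Proof of the Lower Bound in Claim 4

If all raters report the same uniformly random label, then $v_1=\log L$. Since $g$ decreases in $k$, it remains to achieve $v_{k+1}\ge c\,g(k,L)$ for each $k\ge1$.

For $L=2$, take $S$ uniform on $[0,1]$. The expected posterior variance is $1/(6(k+2))$, so Pinsker's inequality gives $r_k\ge1/(3(k+2))$. Claim 5 then gives $v_{k+1}\ge c/k^2$. Now let $L\ge3$.

**The task.** Fix a prime $q$ and an integer $n\ge1$ with $nq+1\le L$. Fix also vectors $a_1,\dots,a_n\in\mathbb F_q^d$, and let $\beta=\min\{1,n/(8k)\}$. Each item carries a uniformly random $\theta\in\mathbb F_q^d$. With probability $1-\beta$, a rater reports "no opinion". Otherwise the rater picks a uniform position $i$ and reports $(i,\langle a_i,\theta\rangle)$.

Given a panel's labels, $\langle a,\theta\rangle$ is determined if $a$ lies in the span of the vectors at the reported positions, and is uniform otherwise. So $v_{k+1}/\log q$ is the probability that the evaluator reports a position whose vector enters that span exactly at rater $k+1$.

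**Choosing the dimension.** Let $D$ be the number of distinct positions reported by the first $k$ raters, and let $\sigma^2=\operatorname{Var}D$. Since $\mathbb ED\le n/8$, the inequalities of Markov and Chebyshev show that, with probability at least $1/2$, both $D\le n/2$ and $|D-\mathbb ED|\le2\sigma$. So we can choose $d\ge1$ with $d-1\le n/2$ and
$$\Pr[D=d-1]\ge\frac1{8\sigma+2}.$$

The indicators that different positions are reported are negatively correlated, so $\sigma^2\le n$. When $\beta=1$, resampling one rater changes $D$ by at most one, and does so with probability at most $2k/n$. The Efron–Stein inequality then gives $\sigma^2\le k^2/n$.

**Choosing the vectors.** Draw the $a_i$ independently and uniformly. Given $D=d-1$, the evaluator and rater $k+1$ both report previously unseen positions with probability at least $\beta^2/4$. The $d-1$ earlier vectors and the vector of rater $k+1$ then form a basis with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$. Given this, the evaluator's vector lies outside the earlier span with probability at least $1/2$. Hence some fixed choice of vectors has
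$$v_{k+1}\ge\frac{\beta^2\log q}{32\,(8\sigma+2)}.\tag{6}$$

**Choosing $n$ and $q$.** If $L\ge17k^2$, take $n=8k^2$ and let $q$ be the largest prime not exceeding $(L-1)/n$. Then $\beta=1$ and $\sigma\le1$. By Bertrand's postulate, (6) is at least $c\log(1+\sqrt L/k)$.

If $L<17k^2$, take $q=2$ and $n=\lfloor(L-1)/2\rfloor$. When $8k\le n$, we have $\beta=1$ and $\sigma\le k/\sqrt n$, so (6) is at least $c\sqrt L/k$. When $8k>n$, we have $\beta=n/(8k)$ and $\sigma\le\sqrt n$, so (6) is at least $cL^{3/2}/k^2$.

Each of these three quantities is at least $c\,g(k,L)$. ∎
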